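# How Long Does Label Noise Gradient Descent Need in the Low SNR Regime? A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When the signal-to-noise ratio (SNR) is low, a neural network can fit its training set by memorizing noise. Huang et al. (2025) state that a two-layer squared ReLU network trained by gradient descent (GD) does so and has large test error, while GD with randomly flipped labels generalizes. We give a short proof of this separation, using the fact that signal and noise both evolve multiplicatively and are driven by the same residuals. For standard GD, one induction proves their theorem in full, with a better stopping time. Their formal theorem for label noise GD is false as stated: we show that at its stopping time the test error can still be at least $0.24$. We prove a corrected theorem, whose stopping time scales with the learning rate as $\eta^{-2}$ instead of $\eta^{-1}$. In dimension $d$, it gives vanishing test error for every admissible width $m\le d^{5/4}$.

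## 1 Introduction

An overparameterized network can fit its data by finding features that predict the label, or by memorizing features that do not. The signal-noise model of [2, 3] isolates this choice. Each input has one patch that carries the label and one patch of Gaussian noise. For GD the outcome depends on the SNR, and at low SNR memorization wins [3, 4].

Huang et al. [1] studied a cheap remedy, which is to flip each label independently at every step. Their main theorem (Theorem 1.1, formalized as Theorems 3.2 and 3.3) says that this algorithm generalizes where GD does not. Their argument is the only one we know of. It tracks a coefficient for every neuron and sample through two stages for each algorithm. It also uses a comparator network, a total variation estimate and a supermartingale. We ask:

> *Is there one mechanism that explains both halves of the theorem and gives a short proof of each?*

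### 1.1 Our contributions

Up to small cross terms, a gradient step multiplies the memorization of sample $i$ by $(1+hg_i)^2$, where $g_i$ is its residual and $h$ is a normalized step size. The signal is multiplied by a factor of the same form, with an averaged residual and a much smaller step size. Comparing the logarithms of these products gives both halves.

**Theorem 1.1 (Informal).** *In the setting of [1], with high probability:*

*(i) **Standard GD** reaches any training loss $\varepsilon>0$ in polynomially many steps, and its test error is at least $0.24$ from then on.*

*(ii) For a constant flipping rate and width $m\le d^{5/4}$, **label noise GD** has training loss $\Theta(1)$ and test error $o(1)$ after polynomially many steps.*

- **What is proved at full strength.** Part (i) contains Theorem 3.2 of [1]. It also removes a factor $m^2$ from the $\varepsilon$-dependent part of the stopping time.
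- **What is not.** We do not prove Theorem 3.3 of [1] as stated, because Proposition 3.4 below refutes it. Its stopping time and error rate both need correction, and its training loss is $\Theta(1)$ only for a constant flipping rate. Part (ii) recovers the conclusion of Theorem 1.1(ii) of [1]. The restriction $m\le d^{5/4}$ is ours, and we do not know whether it is needed.

## 2 Problem Setup

**Data generating process.** Fix $\boldsymbol\mu\in\mathbb R^d\setminus\{0\}$. The label $y$ is uniform on $\{\pm1\}$. The input $\mathbf x$ consists of the patches $y\boldsymbol\mu$ and $\boldsymbol\xi$ in random order. Here $\boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\boldsymbol\Pi)$ is independent of $y$, and $\boldsymbol\Pi$ is the projection onto $\boldsymbol\mu^\perp$. The training set consists of $n$ independent samples $(\mathbf x_i,y_i)$ with noise patches $\boldsymbol\xi_i$.

**Neural network and loss function.** With $z_+=\max\{z,0\}$, the network is
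$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big(\langle \mathbf w_{j,r},y\boldsymbol\mu\rangle_+^2+\langle \mathbf w_{j,r},\boldsymbol\xi\rangle_+^2\Big).$$
The matrices $\mathbf W_j=[\mathbf w_{j,1},\dots,\mathbf w_{j,m}]$ start with independent $\mathcal N(0,\sigma_0^2)$ entries. The margins are $u_i=y_if(\mathbf W,\mathbf x_i)$. The training loss is $L_S=\frac1n\sum_i\ell(u_i)$ with $\ell(u)=\log(1+e^{-u})$. The test error is $L_{\mathcal D}=\mathbb P(y\ne\operatorname{sign}f(\mathbf W,\mathbf x))$.

**Label noise GD.** At every step, each label is flipped independently with probability $p$, and a gradient step of size $\eta$ is taken on the resulting loss. Standard GD is the case $p=0$. Let $\phi(u)=1/(1+e^u)$ and define the residual
$$g_i=\phi(u_i)-\mathbb 1\{\text{label } i\text{ is flipped at this step}\}\in[-1,1].$$
Writing $\Delta$ for the change in one step, the update is
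$$\Delta\mathbf w_{j,r}=\frac{2\eta j}{nm}\sum_{i=1}^n g_i\Big(\langle\mathbf w_{j,r},y_i\boldsymbol\mu\rangle_+\,\boldsymbol\mu+y_i\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle_+\,\boldsymbol\xi_i\Big).\tag{1}$$

## 3 Main results

We use four normalized parameters:
$$h=\frac{2\eta\sigma_p^2d}{nm},\qquad \theta=n\,\mathrm{SNR}^2=\frac{n\|\boldsymbol\mu\|^2}{\sigma_p^2d},\qquad \tau=\sigma_0\sigma_p\sqrt d,\qquad s=\frac{\sigma_0^2\|\boldsymbol\mu\|^2}2.$$

**Assumption 3.1.** Let $\Lambda=\log d$ for standard GD and $\Lambda=\log\frac d{h\theta}$ for label noise GD. For a large absolute constant $C$:

1. $d\ge C$ and $m,n\ge\Lambda^C$;
2. $\eta\le\sigma_p^{-2}d^{-1}$;
3. $nd^{-1/4}\le\tau\le\Lambda^{-C}$ and $\sigma_0\|\boldsymbol\mu\|\le d^{-5/8}$;
4. for label noise GD, $(mn)^{-1/2}\le p\le1/C$.

These are conditions (ii)–(v) of Assumption 3.1 in [1], with the hidden logarithms written out or dropped. The logarithm of the time horizon also enters the conditions of [1], through $\alpha=4\log T^*$ in its Proposition 4.1. Low SNR is a consequence of the conditions. Indeed, with $\delta=n\Lambda/\sqrt d$,
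$$h\le\frac2{mn},\qquad s\le d^{-5/4},\qquad \theta=\frac{2ns}{\tau^2}\le\frac{d^{-3/4}}n\le\delta\le\frac{\Lambda\tau^2}n.\tag{2}$$

The symbols $O,\Omega,\Theta$ hide absolute constants, and $\tilde O$ also hides an absolute power of $\Lambda$. None of these depends on $C$. We write $o(1)$ for $\tilde O(\Lambda^{-C/2})$, so that $\tilde O(1)\cdot o(1)=o(1)$.

**Theorem 3.2 (Standard GD overfits).** *Under Assumption 3.1, the following holds with probability at least $1-1/d$. For every $\varepsilon>0$ and every $t\ge Ch^{-1}(\log(1/\tau)+1/\varepsilon)$,*

- $L_S(\mathbf W^{(t)})\le\varepsilon$;
- $L_{\mathcal D}(\mathbf W^{(t)})\ge0.24$.

This covers the time $\Theta\big(h^{-1}(\log(1/\tau)+m^2/\varepsilon)\big)$ in Theorem 3.2 of [1].

**Theorem 3.3 (Label noise GD generalizes).** *Let*
$$T=\left\lceil\frac{2\log(1/s)}{\theta h^2p(1-p)}\right\rceil=\Theta\!\left(\frac{nm^2\log(1/(\sigma_0\|\boldsymbol\mu\|))}{p\,\eta^2\|\boldsymbol\mu\|^2\sigma_p^2d}\right).$$
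*Under Assumption 3.1, with probability at least $1-1/d$,*

- $L_S(\mathbf W^{(T)})=(1+o(1))\log\frac1{1-p}$;
- $L_{\mathcal D}(\mathbf W^{(T)})\le2e^{-\Omega(1/\nu)}$, *where* $\nu=\dfrac{\tau^2}m+\tilde O\Big(\dfrac nd+\dfrac{n^3m}{d^2}\Big)$.

If $m\le d^{5/4}$, then $n^3m/d^2\le\tau^3$ and $\nu=o(1)$, which gives Theorem 1.1(ii). If $\tau^2d/n^2\le m\le d/(n\Lambda^C)$, the bound is the rate $2e^{-\Omega(d/n^2)}$ stated in [1]. If $m\le\sqrt d$, then $\nu=O(\tau^2/m)$. In that range the next result gives matching lower bounds.

**Proposition 3.4 (The corrections are necessary).** *Suppose also that $m\le\sqrt d$, and let $T_1=2\lceil\Lambda^2\rceil\lceil1/(hp)\rceil$. With probability at least $1-1/d$, label noise GD satisfies*

*(a) $L_{\mathcal D}(\mathbf W^{(t)})\ge0.24$ for all $T_1\le t\le T/10$;*

*(b) $L_{\mathcal D}(\mathbf W^{(t)})\ge e^{-O(m/\tau^2)}$ for all $t\le T$.*

**Comparison with Theorem 3.3 of [1].** That theorem claims test error at most $2e^{-\Omega(d/n^2)}$ at a time
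$$t=\Theta\Big(\frac{\log(1/\tau)}h+\frac{\log(1/s)}{\theta h}\Big)=\Theta(hpT).$$
When $m\le\sqrt d$ we have $\theta/p\le d^{-1/2}$, so $T_1\ll t\ll T$, and part (a) contradicts the claim. For a concrete instance, let $d\to\infty$ with
$$\sigma_p=\|\boldsymbol\mu\|=1,\quad m=n=\lceil d^{1/20}\rceil,\quad\sigma_0=d^{-2/3},\quad\eta=d^{-2},\quad p\text{ a small constant}.$$
Every condition of [1] that hides a logarithm then holds with a polynomial margin. So the counterexample does not depend on how those logarithms are read.

Two steps of the proof in [1] account for the discrepancy. Its Appendix E.2 needs $\phi(u_i)\ge3p$ throughout the second stage, but the margins settle where $\phi(u_i)=(1+o(1))p$. Its Appendix E.3 omits the initial weights from $\|\mathbf w_{j,r}\|$, and these produce our term $\tau^2/m$.

## 4 Proof Sketch

This section derives the basic recursions and states the main lemmas. Complete proofs are in Appendices B–D. All lemmas are under Assumption 3.1 and hold on an event of probability at least $1-1/d$.

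### 4.1 Multiplicative recursions for signal and noise

Let $\mathbf Z_{j,i}=\mathbf W_j^\top\boldsymbol\xi_i/\sqrt m\in\mathbb R^m$. Let $\mathbf z_{j,i}=(\mathbf Z_{j,i})_+$ be its coordinatewise positive part, and let $N_{j,i}=\|\mathbf z_{j,i}\|^2$. Put
$$A_i=N_{y_i,i},\quad B_i=N_{-y_i,i},\quad P_y=\frac1m\sum_r\langle\mathbf w_{y,r},y\boldsymbol\mu\rangle_+^2,\quad Q_y=\frac1m\sum_r\langle\mathbf w_{-y,r},y\boldsymbol\mu\rangle_+^2 .$$
Then $u_i=A_i-B_i+P_{y_i}-Q_{y_i}$. Here $A_i$ measures noise memorization and $P_y$ measures signal learning.

Let $E_{ik}=\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle/(\sigma_p^2d)-\mathbb 1\{i=k\}$ and $G_y=\frac1n\sum_{i:y_i=y}g_i$. A prime marks the value after one more step. By (1), a nonnegative value of $\langle\mathbf w_{j,r},y\boldsymbol\mu\rangle$ is multiplied by $1+jy\theta hG_y>0$. Hence
$$P_y'=(1+\theta hG_y)^2P_y,\qquad Q_y'=(1-\theta hG_y)^2Q_y.\tag{3}$$
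Taking the inner product of (1) with $\boldsymbol\xi_i$ gives
$$\mathbf Z_{j,i}'=\mathbf Z_{j,i}+jy_ihg_i\mathbf z_{j,i}+\mathbf e_{j,i},\qquad\mathbf e_{j,i}=jh\sum_kE_{ik}y_kg_k\mathbf z_{j,k}.\tag{4}$$
The sum of the first two terms has positive part $(1+jy_ihg_i)\mathbf z_{j,i}$. Taking positive parts is 1-Lipschitz, and $|E_{ik}|\le\delta/n$ by Lemma B.1. Therefore
$$\Big|\sqrt{N_{j,i}'}-(1+jy_ihg_i)\sqrt{N_{j,i}}\Big|\le\|\mathbf e_{j,i}\|\le\frac{h\delta}n\sum_k|g_k|\sqrt{N_{j,k}}.\tag{5}$$

### 4.2 Proof Sketch for Theorem 3.2

Without flips, all residuals are positive. As long as they stay comparable, the cross term in (5) is negligible and $\log P_y$ grows far more slowly than $\log A_i$. One induction keeps this true forever.

**Lemma 4.1.** *Let $R=\Lambda^2/\tau^2$. For standard GD, at all times and for all $i,k,y$,*
$$A_i\ge A_i^{(0)},\quad\|\mathbf Z_{-y_i,i}\|\le2\tau+\tfrac1{10}\sqrt{A_i},\quad P_y,Q_y\le2s\big(A_i/A_i^{(0)}\big)^{1/4},\quad u_i-u_k\le\log R.\tag{6}$$
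*Moreover, $\Delta\log A_i\ge hg_i$ and $\Delta u_i\ge hg_iA_i$.*

The two growth bounds give the training loss. For the test error, the identity $z_+^2+(-z)_+^2=z^2$ reduces the network's response to fresh noise to a Gaussian quadratic form.

### 4.3 Proof Sketch for Theorem 3.3

**First stage.** The mean residual $\phi(u_i)-p$ vanishes at $u^*=\log\frac{1-p}p$, and $10\le u^*=O(\Lambda)$. Memorization carries every margin to this level before the signal has moved. Let $T_1$ be as in Proposition 3.4.

**Lemma 4.2.** *For $t\le T_1$ we have $A_i=O(\Lambda)$, $B_i=o(1)$ and $P_y,Q_y=(1+o(1))s$. For $T_1/2\le t\le T_1$ we also have $|u_i-u^*|\le1/2$.*

**Second stage.** Ignoring cross terms,
$$\Delta\log A_i\approx2hg_i-h^2g_i^2,\qquad\Delta\log P_y\approx\frac\theta n\sum_{i:y_i=y}2hg_i.$$
Now $\log A_i$ stays in a bounded interval, while the flips keep $g_i^2$ at $p(1-p)$ on average. So $2hg_i$ must average to $h^2p(1-p)$. It follows that $\log P_y$ grows at rate $\theta h^2p(1-p)/2$, which explains the value of $T$.

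**Lemma 4.3.** *For $T_1\le t\le T$,*
$$|u_i-u^*|=\tilde O(\sqrt h),\qquad B_i\le\tfrac12,\qquad P_y=(1+o(1))\,s^{1-t/T},\qquad Q_y\le2s.$$

The signal is thus still negligible at time $T/10$ and reaches $1+o(1)$ at time $T$. This one lemma yields both Theorem 3.3 and Proposition 3.4.

## 5 Conclusion and limitation

Both halves of the separation follow from the recursions (3) and (5). Label noise helps through the second-order term of $\log(1+hg_i)$, which is why learning takes a time of order $\eta^{-2}$.

**Limitations.** Our test error bound for label noise GD becomes vacuous when $m$ approaches $d^2/n^3$. We do not follow that algorithm beyond time $T$. The recursions rely on the squared ReLU and on the orthogonality of signal and noise.

---

# Appendix

## A Additional related works

**Label noise.** The problem and the statement of the separation are due to [1]. That label noise shrinks the coordinates of a quadratically parametrized model was shown in [5]. Reading this effect from the second-order term in logarithmic coordinates is the method of [6, 7], and our second stage is a discrete version of it. The time scale $\eta^{-2}$ is familiar from [8, 9, 10] and appears for two-layer linear networks in [11]. Freezing coefficients on short blocks is a classical device of stochastic averaging [15].

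**Signal-noise models.** Bounding the differences between margins by induction is the loss ratio technique of [12, 13], also used in [4, 14]. Pairing $\boldsymbol\xi$ with $-\boldsymbol\xi$ in the lower bound on the test error, and using Gaussian concentration in the upper bound, follow [4, 1]. The coefficients $\rho_i$ in Appendix D.3, and the barrier argument that bounds them below, come from [3]. No result of these papers is used without proof.

## B Preliminary Lemmas

In all, we discard $e^{O(\Lambda)}$ events of probability $e^{-\Omega(\Lambda^2)}$ each. Their union has probability at most $1/d$.

**Lemma B.1.** *We have $|E_{ik}|\le\delta/n$ for all $i,k$, and each class has $(\frac12+o(1))n$ samples. At time $0$,*
$$\|\mathbf Z_{j,i}\|^2=(1+o(1))\tau^2,\qquad N_{j,i}=(\tfrac12+o(1))\tau^2,\qquad P_y,Q_y=(1+o(1))s,$$
$$\|\mathbf W_j\|_F\le2\sigma_0\sqrt{md},\qquad\|\mathbf W_j\|_{\rm op}\le2\sigma_0(\sqrt m+\sqrt d).$$

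*Proof.* By Bernstein's inequality [17, Theorem 2.8.1], an average of $k\ge\Lambda^2$ independent variables of sub-exponential norm $O(1)$ is within $\Lambda/(2\sqrt k)$ of its mean, except with probability $e^{-\Omega(\Lambda^2)}$. After rescaling, and conditioning on $\boldsymbol\xi_i$ for $\mathbf Z_{j,i}$ and $N_{j,i}$, this gives every claim but the last. For the last, the norm of a standard Gaussian $d\times m$ matrix exceeds $\sqrt d+\sqrt m+x$ with probability at most $2e^{-\Omega(x^2)}$ [17, Corollary 7.3.3]. ∎

**Lemma B.2.** *For any weights, let $\mathbf M=\frac1m\sum_{j,r}j\,\mathbf w_{j,r}\mathbf w_{j,r}^\top$, $\lambda=\sigma_p^2\|\boldsymbol\Pi\mathbf M\boldsymbol\Pi\|_{\rm op}$ and $P=\max_yP_y$. If $\lambda>0$ and $\chi$ is standard normal, then*
$$L_{\mathcal D}\ge\tfrac14\,\mathbb P(\chi^2>4P/\lambda).$$
*In particular, $L_{\mathcal D}\ge0.24$ if $P/\lambda=o(1)$. Moreover, $\lambda\ge(A_i-\|\mathbf Z_{-y_i,i}\|^2)/(2d)$ for every $i$.*

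*Proof.* Let $F(\boldsymbol\xi)=\frac1m\sum_{j,r}j\langle\mathbf w_{j,r},\boldsymbol\xi\rangle_+^2$. A test point has margin $P_y-Q_y+yF(\boldsymbol\xi)$, so one of the two labels is misclassified whenever $|F(\boldsymbol\xi)|>P$. Since $F(\boldsymbol\xi)+F(-\boldsymbol\xi)=\boldsymbol\xi^\top\mathbf M\boldsymbol\xi$ and $\boldsymbol\xi$ is symmetric,
$$L_{\mathcal D}\ge\tfrac12\mathbb P(|F(\boldsymbol\xi)|>P)\ge\tfrac14\mathbb P(|\boldsymbol\xi^\top\mathbf M\boldsymbol\xi|>2P).$$
In an eigenbasis, the quadratic form is $\pm\lambda\chi^2$ plus an independent term. Given that term, the event $|\boldsymbol\xi^\top\mathbf M\boldsymbol\xi|\le2P$ confines $\chi^2$ to an interval of length $4P/\lambda$. The density of $\chi^2$ is decreasing, so the most likely such interval is $[0,4P/\lambda]$.

For the last claim, use $y_i\boldsymbol\xi_i^\top\mathbf M\boldsymbol\xi_i=\|\mathbf Z_{y_i,i}\|^2-\|\mathbf Z_{-y_i,i}\|^2$ and $\|\boldsymbol\xi_i\|^2\le2\sigma_p^2d$. ∎

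## C Standard GD Overfits at Low SNR

### C.1 Proof of Lemma 4.1

The bounds (6) hold at time $0$. Assume them at the current time. Since $s/\tau^2=o(1)$, they give $P_y,Q_y=o(1)A_i$ and $B_i\le8\tau^2+A_i/50=O(A_i)$. Hence
$$A_i/2-8\tau^2\le u_i\le2A_i,\qquad\text{and so}\qquad A_k\le4A_i+16\tau^2+2(u_k-u_i).\tag{7}$$

If $u_k\le u_i$, then $g_k\le Rg_i$ and $A_k=O(A_i)$. If $u_k>u_i$, then $g_k\le g_i$ and $A_k=O(\Lambda/\tau^2)A_i$. In both cases $g_k\sqrt{A_k}=O(R)\,g_i\sqrt{A_i}$. By (2), $\theta R\le\delta R=o(1)$. Therefore, for every $i$,
$$\|\mathbf e_{j,i}\|=o(1)\,hg_i\sqrt{A_i},\qquad 0\le\theta G_y=o(1)\,g_i.$$

Now (3)–(5) give
$$\Delta A_i=(2+o(1))hg_iA_i,\qquad\Delta\|\mathbf Z_{-y_i,i}\|\le o(1)\,hg_i\sqrt{A_i},\qquad|\Delta\log P_y|,|\Delta\log Q_y|=o(1)\,hg_i.$$
So $\Delta\log A_i\ge hg_i$, and the first three bounds in (6) persist. By (5) we also have $-O(hg_iA_i)\le\Delta B_i\le o(1)hg_iA_i$. Adding the four parts of the margin,
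$$hg_iA_i\le\Delta u_i\le O(hg_iA_i)=O(h),$$
where the last step uses $g_i\le e^{1-A_i/2}$.

The fourth bound therefore persists if $u_i-u_k\le\log R-1$. Otherwise $g_i\le e^{1-u_k}/R=O(g_k/R)$, because $u_k\ge-1$. Since $A_i=O(\Lambda/\tau^2)A_k$, this gives $g_iA_i=O(1/\Lambda)\,g_kA_k$. Then $\Delta u_i\le\Delta u_k$, and the bound persists again. ∎

### C.2 Proof of Theorem 3.2

While $A_i<4$, (7) gives $g_i\ge\phi(8)$, so $\log A_i$ gains $\Omega(h)$ per step. Thus $A_i\ge4$ for all $i$ from a time $O(h^{-1}\log(1/\tau))$ onward. From then on $u_i\ge0$, and
$$\Delta e^{u_i}\ge e^{u_i}hg_iA_i\ge2h.$$
After $\lceil1/(h\varepsilon)\rceil$ further steps, $\ell(u_i)\le e^{-u_i}\le\varepsilon$ for all $i$.

Once $A_i\ge4$, Lemma B.2 and (6) give $\lambda\ge A_i/(4d)$ and $P=O(s\tau^{-1/2}A_i)=O(d^{-9/8}A_i)$. Hence $P/\lambda=O(d^{-1/8})=o(1)$ and $L_{\mathcal D}\ge0.24$. ∎

## D Label Noise GD Generalizes at Low SNR

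Write $g_i=\bar g_i-\zeta_i$, where $\bar g_i=\phi(u_i)-p$ and $\zeta_i=\mathbb 1\{i\text{ is flipped}\}-p$. Then
$$|g_i|\le\bar g_i+2p+\zeta_i,\qquad g_i^2=p(1-p)+\bar g_i^2+(1-2\phi(u_i))\zeta_i.\tag{8}$$
A *block* is a set of at most $J=\lceil1/(hp)\rceil$ consecutive steps in $[0,T)$. Note that $T_1\le T$ and $\log T=O(\Lambda)$.

**Lemma D.1.** *Fix a number $L$. For each $t$, let $c_1^{(t)},\dots,c_n^{(t)}$ be Euclidean vectors determined before the flips of step $t$. With probability $1-e^{-\Omega(\Lambda^2)}$, every block $I$ on which $\sum_k\|c_k^{(t)}\|\le L$ satisfies*
$$\Big\|h\sum_{t\in I}\sum_kc_k^{(t)}\zeta_k^{(t)}\Big\|\le\Lambda L\sqrt h.$$

*Proof.* We use the Bernstein form of [16, Theorem 3.4]. Suppose a Hilbert space martingale starts at $0$, has increments of norm at most $a$, and has conditional second moments summing to at most $b^2$. Then its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2b^2+2ax/3))$.

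Replace the $c_k^{(t)}$ by zero at steps where the bound $L$ fails. Over $J$ steps from a fixed start, we can take $a=hL$ and $b^2=h^2L^2pJ\le2hL^2$. Set $x=\Lambda L\sqrt h$ and take a union bound over the $T$ starts. ∎

We apply this lemma to $e^{O(\Lambda)}$ sequences, always with a deterministic $L$.

### D.1 Proof of Lemma 4.2

Put $X_i^{(t)}=h\sum_{l<t}\bar g_i^{(l)}$ and $\hat A_i=A_i^{(0)}e^{2X_i}$. We show by induction on $t\le T_1$ that $|u_i-\hat A_i|\le1/8$ and $A_i,B_i\le2u^*$ for all $i$. Assume this at all times before $t$.

Each step multiplies $\hat A_i$ by $e^{2h\bar g_i}$, and $\bar g_i$ has the sign of $u^*-u_i$. So $\hat A_i$ takes steps of size $o(1)$, and moves towards $u^*$ whenever $|\hat A_i-u^*|>1/8$. Up to time $t$, it therefore stays in $[A_i^{(0)},u^*+\frac14]$ and never leaves $[u^*-\frac14,u^*+\frac14]$ after entering it. In particular, $1\le e^{X_i}=\tilde O(1/\tau)$ and $X_i=O(\Lambda)$.

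The first stage has $O(\Lambda^2)$ blocks, so by Lemma D.1 the partial sums of $h\zeta_i$ are $o(1)$. By (8),
$$h\sum_{l<t}|g_i^{(l)}|\le X_i^{(t)}+2hpT_1+o(1)=\tilde O(1).$$
This has three consequences:

- $P_y,Q_y=(1+o(1))s$, by (3);
- the cross terms in (5) sum to $\tilde O(\delta)$;
- the partial products of $1\pm hg_i$ equal $e^{\pm X_i+o(1)}$.

Unrolling (5) now gives, at time $t$,
$$\sqrt{A_i}=e^{X_i+o(1)}\Big(\sqrt{A_i^{(0)}}+\tilde O(\delta)\Big),\qquad\sqrt{B_i}\le2\sqrt{B_i^{(0)}}+\tilde O(\delta/\tau).$$
Since $\delta/\tau=o(1)$, we get $A_i=\hat A_i+o(1)$ and $B_i=o(1)$. This closes the induction.

Finally, while $\hat A_i<u^*-\frac14$ we have $u_i\le u^*-\frac18$, so $\bar g_i=\Omega(p)$. As $X_i=O(\Lambda)$, this lasts $O(\Lambda/(hp))\le T_1/2$ steps. Afterwards $|u_i-u^*|\le1/2$. ∎

### D.2 Proof of Lemma 4.3

Suppose that
$$|u_i-u^*|\le1,\qquad B_i\le1,\qquad P_y,Q_y\le2\qquad\text{for all }i,y\tag{9}$$
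holds on $[T_1/2,t_*]$, where $T_1\le t_*\le T$. For $t_*=T_1$ this follows from Lemma 4.2. We prove the conclusions of Lemma 4.3 on $[T_1,t_*]$. They improve (9) by a constant margin, and one step changes each quantity by $\tilde O(h)$. So (9) extends to $t_*+1$, and the lemma follows by induction. All times below lie in $[T_1/2,t_*]$.

**The one-step expansion.** By (9), $u^*-3\le A_i\le u^*+4$. Thus $A_i\ge7$, and $A_i$ varies by at most a factor of $2$. Let $\tilde{\mathbf u}=(u_i-u^*)_i$. By the mean value theorem, $\bar{\mathbf g}=-\mathbf D\tilde{\mathbf u}$ for a diagonal matrix $\mathbf D$ with entries $\Theta(p)$. Then (8) and Lemma D.1 give
$$h\sum_{t\in I}|g_i|=O(1)\quad\text{on every block }I.\tag{10}$$

Let $\gamma=\frac1n\sum_k|g_k|$, so that $\|\mathbf e_{j,i}\|=\tilde O(\delta h\gamma)$. Applying $|(z+x)_+^2-z_+^2-2z_+x|\le x^2$ coordinatewise in (4) gives
$$N_{j,i}'=(1+jy_ihg_i)^2N_{j,i}+2\langle\mathbf z_{j,i},\mathbf e_{j,i}\rangle+\tilde O(\delta h^2\gamma).\tag{11}$$
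Together with (3), this yields
$$\Delta\tilde{\mathbf u}=h\mathbf H\mathbf g+\boldsymbol\psi,\qquad|\psi_i|=\tilde O(h^2)(|g_i|+\gamma),\tag{12}$$
where
$$H_{ik}=2y_iy_k\big(\mathbb 1\{i=k\}+E_{ik}\big)\sum_j\langle\mathbf z_{j,i},\mathbf z_{j,k}\rangle+\frac{2\theta}n\mathbb 1\{y_i=y_k\}(P_{y_i}+Q_{y_i}).$$
By (10), $|\psi_i|$ sums to $\tilde O(h)$ on a block.

The matrix $\mathbf H$ is symmetric and differs from $\operatorname{diag}(2A_i+2B_i)$ by $\tilde O(\delta/n)$ in each entry. Hence $\|\mathbf H\|=\tilde O(1)$ and $\|\mathbf H^{-1}\|\le1$, as operators on both $\ell_1$ and $\ell_\infty$.

**Step 1: the margins stay at $u^*$.** Rewrite (12) as
$$\tilde{\mathbf u}'=(\mathbf I-h\mathbf H\mathbf D)\tilde{\mathbf u}+(\boldsymbol\psi-h\mathbf H\boldsymbol\zeta).$$
By diagonal dominance, $\|\mathbf I-h\mathbf H\mathbf D\|_{\infty\to\infty}\le1-\Omega(hp)$. Within a block, let $\mathbf Y$ be the running sum of $\boldsymbol\psi-h\mathbf H\boldsymbol\zeta$. Lemma D.1 gives $\|\mathbf Y\|_\infty=\tilde O(\sqrt h)$, and
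$$(\tilde{\mathbf u}-\mathbf Y)'=(\mathbf I-h\mathbf H\mathbf D)(\tilde{\mathbf u}-\mathbf Y)-h\mathbf H\mathbf D\mathbf Y.$$
The last term has norm $\tilde O(hp\sqrt h)$. So for $0\le l\le J$,
$$\|\tilde{\mathbf u}^{(t+l)}\|_\infty\le e^{-\Omega(hpl)}\|\tilde{\mathbf u}^{(t)}\|_\infty+\tilde O(\sqrt h).$$
Iterating over blocks from time $T_1/2$ gives $\|\tilde{\mathbf u}^{(t)}\|_\infty\le e^{-\Omega(\Lambda^2)}+\tilde O(\sqrt h)=\tilde O(\sqrt h)$ for $t\ge T_1$.

From now on all times are at least $T_1$. Then $\bar g_k=\tilde O(p\sqrt h)$, so for coefficients and blocks as in Lemma D.1,
$$\Big\|h\sum_{t\in I}\sum_kc_kg_k\Big\|=\tilde O(L\sqrt h).\tag{13}$$

**Step 2: the cross terms average out.** Call a sequence *slow* if it is determined before the current flips, has norm $\tilde O(1)$, and changes by $\tilde O(\sqrt h)$ between any two times at most $J$ apart. Applying (13) and (10) to (3) and (4) shows that $\mathbf z_{j,i}$, $P_y$ and $Q_y$ are slow. Hence $\mathbf H$ and $\mathbf H^{-1}$ are slow as operators on $\ell_1$.

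We claim that if $\mathbf c\in\mathbb R^n$ is slow in $\ell_1$, then on an interval $I$ of any length,
$$h\sum_{t\in I}\langle\mathbf c,\mathbf g\rangle=\tilde O(1+h^2p|I|).\tag{14}$$
Indeed, $\mathbf q=\mathbf H^{-1}\mathbf c$ is slow in $\ell_1$. On a block $[t_0,t_1)$, (12) gives
$$h\langle\mathbf c,\mathbf g\rangle=\langle\mathbf q^{(t_0)},\Delta\tilde{\mathbf u}\rangle-\langle\mathbf q^{(t_0)},\boldsymbol\psi\rangle+h\langle\mathbf H(\mathbf q-\mathbf q^{(t_0)}),\mathbf g\rangle.$$
The second term sums to $\tilde O(h)$ over the block. So does the third, by (13) with $L=\tilde O(\sqrt h)$. By Step 1, also $\langle\mathbf q^{(t_1)}-\mathbf q^{(t_0)},\tilde{\mathbf u}^{(t_1)}\rangle=\tilde O(h)$. The block therefore contributes
$$\langle\mathbf q^{(t_1)},\tilde{\mathbf u}^{(t_1)}\rangle-\langle\mathbf q^{(t_0)},\tilde{\mathbf u}^{(t_0)}\rangle+\tilde O(h).$$
These contributions telescope over the at most $1+hp|I|$ blocks of $I$, which proves (14).

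**Step 3: taking logarithms.** When $N_{j,i}\ge0.1$, (11) gives
$$\Delta\log N_{j,i}=2jy_ihg_i-h^2g_i^2+\delta h\langle\mathbf c,\mathbf g\rangle+o(1)\,h^2(|g_i|+\gamma),\qquad c_k=\frac{2jy_kE_{ik}\langle\mathbf z_{j,i},\mathbf z_{j,k}\rangle}{\delta\max\{N_{j,i},0.1\}}.$$
This $\mathbf c$ is slow in $\ell_1$. Put $\kappa=h^2p(1-p)$. By (8) and Lemma D.1, $h^2g_i^2-\kappa$ sums to $\tilde O(h^{3/2})$ on a block. With (10) and (14), we obtain, on any interval $I=[t_0,t_1)$ where $N_{j,i}\ge0.1$,
$$\log\frac{N_{j,i}^{(t_1)}}{N_{j,i}^{(t_0)}}=2jy_ih\sum_{t\in I}g_i-\kappa|I|+o(1)(1+\kappa|I|).\tag{15}$$

To bound $B_i$, add (15) for $j=\pm1$ on an interval where $B_i\ge0.1$. The residuals cancel, so $A_iB_i$ grows by at most a factor $1+o(1)$. Hence $B_i$ grows by at most a factor of $3$. Since $B_i^{(T_1)}=o(1)$ and its steps are $o(1)$, we get $B_i\le1/2$ throughout.

For the signal, apply (15) to $A_i$ on $I=[T_1,t)$. The left side is $O(1)$, so
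$$2h\sum_Ig_i=(1+o(1))\kappa|I|+O(1).$$
Insert this into the logarithm of (3). By (10), the second-order terms sum to $O(\theta^2)(h+\kappa|I|)$. Each class has $(\frac12+o(1))n$ samples, so
$$\log\frac{P_y^{(t)}}{P_y^{(T_1)}}=\big(\tfrac12+o(1)\big)\theta\kappa|I|+O(\theta)=\frac tT\log\frac1s+o(1).$$
Here we used $\theta\kappa T=O(\Lambda)$ and $\theta\kappa T_1=o(1)$. Thus $P_y=(1+o(1))s^{1-t/T}$. By (3), $P_yQ_y$ never increases, so $Q_y\le2s$. ∎

### D.3 Proof of Theorem 3.3

The training loss is $(1+o(1))\ell(u^*)=(1+o(1))\log\frac1{1-p}$, by Lemma 4.3 and because $\log\ell$ is 1-Lipschitz.

**Size of the weights.** Fix a neuron $\mathbf w=\mathbf w_{j,r}$ and let $z_i=\langle\mathbf w,\boldsymbol\xi_i\rangle$. By (1),
$$\boldsymbol\Pi(\mathbf w-\mathbf w^{(0)})=\sum_i\frac{\rho_i\boldsymbol\xi_i}{\sigma_p^2d},\qquad\rho_i^{(0)}=0,\qquad\Delta\rho_i=jy_ihg_i(z_i)_+.$$
Let $\rho^*=\max_{i,\,t\le T}|\rho_i^{(t)}|$ and $\beta_i=|z_i^{(0)}|+\delta\rho^*$, so that $|z_i-\rho_i|\le\beta_i$. The coefficient $\rho_i$ moves only when $z_i>0$, and its new value is then at least $\rho_i-z_i\ge-\beta_i$. Hence, for $t\le T$,
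$$|\rho_i|\le(z_i)_++\beta_i,\qquad z_i\ge-2\beta_i.$$
By Lemmas 4.2 and 4.3, $(z_i)_+^2\le mN_{j,i}=\tilde O(m)$. Also $|z_i^{(0)}|^2\le2m\tau^2$. So $\rho^*\le\tilde O(\sqrt m)+\delta\rho^*$, that is, $\rho^*=\tilde O(\sqrt m)$. Averaging the squared bounds over the neurons $r$ gives
$$\frac1m\sum_r\rho_i^2=\tilde O(1+\delta^2m),\qquad\|\mathbf Z_{j,i}\|^2\le N_{j,i}+\tilde O(\tau^2+\delta^2m).\tag{16}$$

**Test error.** Fix the test label $y$ and let $\mathbf U=\sigma_p\boldsymbol\Pi\mathbf W_{-y}/\sqrt m$. Write $\boldsymbol\xi=\sigma_p\boldsymbol\Pi\boldsymbol\omega$ with $\boldsymbol\omega$ standard Gaussian. The test margin is at least $P_y-Q_y-\|\mathbf U^\top\boldsymbol\omega\|^2$. At time $T$ we have $P_y-Q_y=1+o(1)$, so an error requires $\|\mathbf U^\top\boldsymbol\omega\|\ge1/2$.

By (16) and $\|\mathbf E\|_{\rm op}\le\delta$,
$$\|\mathbf U-\mathbf U^{(0)}\|_F^2\le\frac2{md}\sum_{r,i}\rho_i^2=\tilde O\Big(\frac nd+\frac{n^3m}{d^2}\Big).$$
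With Lemma B.1, this gives $\|\mathbf U\|_{\rm op}^2=O(\nu)$ and $\mathbb E\|\mathbf U^\top\boldsymbol\omega\|\le\|\mathbf U\|_F\le2\tau+O(\sqrt\nu)$. We may assume that $\nu$ is below a small absolute constant, since otherwise the claimed bound is trivial. The mean is then at most $1/4$.

An $L$-Lipschitz function of $\boldsymbol\omega$ exceeds its mean by $x$ with probability at most $2e^{-\Omega(x^2/L^2)}$ [17, Theorem 5.2.2]. Taking $L=\|\mathbf U\|_{\rm op}$ and $x=1/4$ gives $L_{\mathcal D}\le2e^{-\Omega(1/\nu)}$. ∎

### D.4 Proof of Proposition 3.4

(a) Since $m\le\sqrt d$, we have $\delta^2m\le\Lambda^2\tau^2=o(1)$. For $T_1\le t\le T/10$, Lemma 4.3 and (16) give $A_i\ge7$, $\|\mathbf Z_{-y_i,i}\|^2\le1$ and $P\le2s^{9/10}\le2d^{-9/8}$. By Lemma B.2, $\lambda\ge1/d$. So $P/\lambda=o(1)$ and $L_{\mathcal D}\ge0.24$.

(b) Let $\mathbf v$ be the unit vector along the component of $\mathbf w_{1,1}^{(0)}$ orthogonal to $\boldsymbol\mu$, all $\boldsymbol\xi_i$ and all $\mathbf w_{-1,r}^{(0)}$. That component is Gaussian in dimension $d-m-n-1$. Hence $\langle\mathbf w_{1,1}^{(0)},\mathbf v\rangle^2\ge\sigma_0^2d/2$, except with probability $e^{-\Omega(d)}$. The updates (1) are orthogonal to $\mathbf v$, so at all times
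$$\lambda\ge\sigma_p^2\,\mathbf v^\top\mathbf M\mathbf v\ge\frac{\tau^2}{2m}.$$
Since $P\le2$ for $t\le T$, Lemma B.2 gives $L_{\mathcal D}\ge\frac14\mathbb P(\chi^2>16m/\tau^2)\ge e^{-O(m/\tau^2)}$. ∎
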